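\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{$\hfill\diamond$\end{trivlist}}
\newcommand{\phead}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\ray}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gal}{Gal}

\title{Integer Cubic Optimization Is Decidable up to Dimension Five}
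\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a rational polynomial of degree at most three over the integer points of a rational, possibly unbounded, polyhedron.
Thin rays make it possible to detect when such a problem is unbounded, but an algorithm that computes a finite optimal value was known only in dimension at most three.
We give an algorithm in dimensions four and five.
It extends to every fixed dimension, provided that each zero of the cubic part of the objective on the recession cone lies in a rational subspace of dimension at most five.
In dimension four, we also prove that the threshold problem is NP-complete.
In dimension five, the problem contains exponential Diophantine equations.
There we show that the remaining difficulty is confined to rays whose directions have algebraic degree five or nine, and we bound the solutions near these rays with Baker's method.
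The general problem remains open from dimension six on.
In dimension eight, it contains equations among three linear recurrence sequences for which we know of no decision procedure.
\end{abstract}

\noindent\emph{Key words:} integer cubic optimization; decidability; thin rays; linear forms in logarithms

\medskip
\noindent\emph{Mathematics Subject Classification:} Primary: 90C10; secondary: 90C26, 11D75, 11J86

\section{Introduction}

The first question about a class of optimization problems is whether any algorithm solves it.
For the minimization of a polynomial over the integer points of a polyhedron, the answer depends on the degree.
It is positive in degree one~\cite{Sch} and two~\cite{DDM}, where a problem with finite optimal value has an optimal solution of polynomial size.
It is negative in degree four, because of Hilbert's tenth problem (see, e.g.,~\cite{DHKW}).
This paper concerns the remaining degree.

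Precisely, we study problems of the form
\begin{equation}\label{eq icp}
\inf\{f(x) : x\in\cP\cap\Z^n\},
\end{equation}
where $\cP\subseteq\R^n$ is a rational polyhedron and $f$ is a polynomial of degree at most three with rational coefficients.
To \emph{solve} problem~\eqref{eq icp} means to report that it is infeasible, to report that it is unbounded, or to return a minimizer.
The \emph{threshold problem} asks whether some $x\in\cP\cap\Z^n$ satisfies $f(x)\le0$, and we call such a point a \emph{solution}.
We write $\ray(y,d):=\{y+td:t\ge0\}$ for a ray, $\cB_\rho$ for the ball of radius $\rho$ around the origin, and $\rec(\cP)$ for the recession cone of $\cP$.

Del Pia~\cite{dP} proved that problem~\eqref{eq icp} is unbounded exactly when it is unbounded along a \emph{thin ray}, that is, on the feasible points in every neighborhood of a single ray.
Building on this, Ari, Del Pia, and Hildebrand obtained the following results; see theorems~1.2, 4.7, and~1.3 in~\cite{ADH}.
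The NP-hardness in the last item was proved independently by Wei~\cite{Wei}.

\begin{theorem}\label{th known}
Fix $n$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item One can decide in polynomial time whether problem~\eqref{eq icp} is infeasible, unbounded, or neither.
\item If problem~\eqref{eq icp} is unbounded, then there is a solution of polynomial size.
\item For $n=3$, the threshold problem is NP-complete.
\end{enumerate}
\end{theorem}

Knowing that the optimal value is finite does not tell us how to find it.
An enumeration of the feasible points eventually meets a minimizer, but gives no indication of when to stop.
The obstacle is again a ray with irrational direction: $f$ may stay bounded along it, and whether an integer point far out improves on the incumbent then depends on how well the ray can be approximated by integer points.
In dimension three, the only objectives without short minimizers come from norm forms of cubic fields~\cite{ADH}, whose small values are governed by the unit group.
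To our knowledge, the following question was open for every $n\ge4$.
\begin{quote}
\itshape Is there an algorithm that solves integer cubic optimization problems in dimension $n$?
\end{quote}

Our main result answers it for $n=4$ and $n=5$.
Let $T(x)$ denote the homogeneous part of degree three of $f$.
The \emph{rank} of $d\in\R^n$ is the dimension of the smallest rational subspace that contains $d$.

\begin{theorem}\label{th main}
For every $n\le5$, there is an algorithm that solves problem~\eqref{eq icp}.
More generally, for every $n$, there is an algorithm that solves all problems~\eqref{eq icp} in dimension $n$ such that
\begin{equation}\label{eq rank}
\text{every $d\in\rec(\cP)$ with $T(d)=0$ has rank at most five.}
\end{equation}
\end{theorem}

Theorem~\ref{th main} relies on no conjecture, and it makes no claim on the running time.
In dimension four we can say more.

\begin{theorem}\label{th four}
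For $n=4$, the threshold problem is NP-complete.
\end{theorem}

Dimension five is of a different nature, as the next proposition illustrates.
Let $\theta_1,\theta_2,\theta_3$ be the real roots of $t^3-t^2-t-1$, $t^3-t-1$, and $t^3-t^2-1$.
For $k\ge0$, let $s_i(k)$ be the coefficient of $\theta_i^2$ when $\theta_i^k$ is written in the basis $1,\theta_i,\theta_i^2$.
Up to a shift, these are the Tribonacci, Padovan, and Narayana sequences.

\begin{proposition}\label{prop example}
Given $m\in\Z$, the solvability in nonnegative integers of
\[
s_1(a)-s_2(b)=m,\qquad\text{respectively of}\qquad s_1(a)-s_2(b)-s_3(c)=m,
\]
is an instance of the threshold problem in dimension five, respectively eight.
\end{proposition}

The first equation is of Pillai type, and the standard tool for such equations is Baker's theory of linear forms in logarithms.
That theory does not cover three terms of comparable size, and we know of no algorithm that decides the second equation for all $m$.
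An extension of Theorem~\ref{th main} to all instances in dimension eight would provide one.
We do not settle the general problem in any dimension $n\ge6$.
Table~\ref{tab} summarizes the situation.

\begin{table}[htbp]
\centering
\caption{The threshold problem for rational cubics on rational polyhedra, by dimension $n$.}\label{tab}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
Dimension $n$ & Status\\
\midrule
$\le2$ & polynomial time~\cite{DHWZ}\\
$3$ & NP-complete~\cite{ADH,Wei}\\
$4$ & NP-complete (Thm.~\ref{th four})\\
$5$ & decidable (Thm.~\ref{th main})\\
$\ge6$ & decidable under~\eqref{eq rank} (Thm.~\ref{th main}); open in general\\
\bottomrule
\end{tabular}
\end{table}

The proof of Theorem~\ref{th main} has a geometric half and an arithmetic half.
The geometric half confines the search to finitely many rational hyperplanes, where we use induction, and to neighborhoods of finitely many rays whose directions have rank $n$.
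Each such direction is a node of the hypersurface $T=0$, and so are its Galois conjugates.
We show that this is impossible for $n=4$, and that for $n=5$ the number of conjugates is five or nine.

A solution $x$ near one of these rays lies within $O(\norm x^{-1/2})$ of an algebraic line.
The arithmetic half bounds such points effectively.
The natural tool for approximations of this quality, Schmidt's subspace theorem, gives no computable bound.
Instead, we construct polynomials whose values at $x$ are essentially algebraic units, and we show that a quotient of two of them is too close to a fixed algebraic number.
This construction, in the case of five conjugates, is the main new ingredient.
Its degenerate cases lead to integer points on curves of genus zero and one.

Several steps adapt earlier ideas.
The geometric half uses the normalization and one step of the projection argument of~\cite{dP}, the structure of local minima of cubics found by Ahmadi and Zhang~\cite{AZ}, and a move to the boundary as in~\cite{Lok}; the last two are also used in~\cite{ADH}.
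Projecting a cubic hypersurface from a node is classical; see~\cite{FW} for nodal cubic threefolds.
The strategy of applying Baker's inequality to functions that take unit values was developed by Bilu~\cite{Bilu} for curves and by Levin~\cite{Lev} in higher dimension.

Section~\ref{sec notation} fixes the notation.
Section~\ref{sec reduction} derives Theorems~\ref{th main} and~\ref{th four} from two propositions, and proves the geometric one, Proposition~\ref{prop reduction}.
Section~\ref{sec example} proves Proposition~\ref{prop example}.
Section~\ref{sec node} proves the arithmetic one, Proposition~\ref{prop node}.

\section{Notation}\label{sec notation}

As in~\cite{dP}, we write $f(x)=T[x,x,x]+M[x,x]+V[x]+f(0)$, where $T$ is a symmetric trilinear form, $M$ is a symmetric bilinear form, and $V$ is a linear form, all rational.
Thus $T(x)=T[x,x,x]$.
The equation $T[d,d]=0$ means that $T[x,d,d]=0$ for all $x$.
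We have
\begin{equation}\label{eq expand}
f(x+td)=T(d)\,t^3+B_x[d,d]\,t^2+\gamma_d(x)\,t+f(x),
\end{equation}
where
\[
B_x[u,v]:=3T[x,u,v]+M[u,v],\qquad \gamma_d(x):=3T[x,x,d]+2M[x,d]+V[d].
\]
A nonzero vector $d$ is \emph{flat} if $T[d,d]=0$ and $M[d,d]=0$.
In this case,
\begin{equation}\label{eq flat}
f(x+td)=f(x)+t\gamma_d(x)\qquad\text{for all $x$ and $t$.}
\end{equation}
A flat vector $d\in\R^n$ is \emph{nodal} if it has algebraic entries and rank $n$, the form $T[d,\cdot,\cdot]$ is positive semidefinite with kernel $\R d$, and $\gamma_d\ge0$ on $\R^n$.
Both notions are unaffected by a translation of the variables.

The \emph{rational hull} of a set of vectors is the smallest rational subspace containing it.
We will use that a subspace of $\Qb^n$ invariant under $\Gal(\Qb/\Q)$ has a rational basis.

The dimension $n$ is fixed throughout.
Rational or algebraic data are \emph{short} if their encoding length is polynomial in that of the instance, and their algebraic degree is bounded in terms of $n$.
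A nonempty set defined by a first-order formula over the reals of polynomial length, with a bounded number of variables and bounded degrees, contains a short point, which can be computed~\cite[chapters~13 and~14]{BPR}.
The rational hull of short vectors, and the space of rational solutions of a short linear system, have short bases; these are found by expanding in a basis of the number field.

\section{From polyhedra to hyperplanes and rays}\label{sec reduction}

Theorems~\ref{th main} and~\ref{th four} follow from two propositions.

\begin{proposition}\label{prop reduction}
Assume that $f$ is bounded below on $\cP\cap\Z^n$ and that~\eqref{eq rank} holds.
One can compute finitely many short rational hyperplanes, and finitely many sets $\ray(p,d)+\cB_\rho$ with $p\in\Z^n$ and $d\in\rec(\cP)$ nodal, such that, if there is a solution, then there is one in their union.
\end{proposition}

\begin{proposition}\label{prop node}
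Let $n\in\{4,5\}$, and let $d$ be a nodal vector of a rational cubic polynomial $f$ on $\R^n$.
Then $n=5$.
Moreover, given $p\in\Z^5$ and a rational $\rho>0$, one can compute an upper bound on the norm of the integer points $x\in\ray(p,d)+\cB_\rho$ with $f(x)\le0$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{th main} and~\ref{th four}]
The integer points of a rational hyperplane, if there are any, are the image of $\Z^{n-1}$ under an injective affine map that can be computed in polynomial time~\cite{Sch}.
Hence the restriction of an instance to such a hyperplane is an instance in dimension $n-1$.
Injective rational linear maps preserve ranks, so the restriction inherits~\eqref{eq rank}.

We decide the threshold problem under~\eqref{eq rank} by induction on $n$.
For $n\le3$, we use Theorem~\ref{th known}(c).
For $n\ge4$, Theorem~\ref{th known}(a) disposes of the infeasible and the unbounded instances, and to the others we apply Proposition~\ref{prop reduction}.
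By~\eqref{eq rank} and Proposition~\ref{prop node}, rays occur only if $n=5$, and then the solutions near them can be enumerated.
The hyperplanes are handled by induction.

Now let problem~\eqref{eq icp} be feasible and bounded, and scale $f$ to have integer coefficients.
Starting from the value of any feasible point, we lower the threshold by one until no solution remains.
This gives the optimal value, and a minimizer is then found by enumeration.
Since~\eqref{eq rank} always holds for $n\le5$, Theorem~\ref{th main} follows.

Let $n=4$.
If there is a solution, then there is one on a short rational hyperplane.
This follows from Theorem~\ref{th known}(b) if the problem is unbounded, and from Propositions~\ref{prop reduction} and~\ref{prop node} otherwise.
The hyperplane, together with a certificate for the resulting three-dimensional instance, shows membership in NP.
Hardness follows from Theorem~\ref{th known}(c) by adding a variable.
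\end{proof}

The rest of this section proves Proposition~\ref{prop reduction}.
The idea is that a rational flat vector lets us move any solution to the boundary of $\cP$.
A Galois argument produces such a vector unless the directions in which solutions can escape to infinity are isolated.

\begin{proof}[Proof of Proposition~\ref{prop reduction}]
By treating each orthant separately, we can assume that $\cP$ is pointed and nonempty.
Write $\cP=\{x:a_i^{\mathsf T}x\le b_i,\ i=1,\dots,m\}$ with integer data and $a_i\ne0$, and let $\cC:=\rec(\cP)$.
If $\cC$ is not full-dimensional, then a short nonzero integer linear form vanishes on $\cC$ and has a short bound on $\cP$, so its integer level sets are the required hyperplanes.
Otherwise, a suitable multiple of an integer vector in the interior of $\cC$ is a short point $p\in\Z^n$ such that $p$ and all $p\pm e_j$ lie in $\cP$, where $e_1,\dots,e_n$ are the unit vectors.
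We translate so that $p=0$.
An integer point of $\cP\setminus\cC$ satisfies $0<a_i^{\mathsf T}x\le b_i$ for some $i$, so these points lie on finitely many short hyperplanes.
It remains to account for the solutions in $\cC$.

By proposition~5 in~\cite{dP}, if $f$ is unbounded below on a ray of $\cP$ that starts at an integer point, then it is unbounded below on $\cP\cap\Z^n$.
Thus~\eqref{eq expand} is bounded below for $t\ge0$, whenever $x\in\cP\cap\Z^n$ and $d\in\cC$.
In particular, $T\ge0$ on $\cC$, and
\begin{equation}\label{eq B}
B_x[d,d]\ge0\qquad\text{for all $x\in\cP\cap\Z^n$ and all $d\in\cC$ with $T(d)=0$.}
\end{equation}
Call a nonzero $d\in\cC$ \emph{critical} if $T(d)=M[d,d]=0$.
Taking $x=\pm e_j$ in~\eqref{eq B} shows that a critical vector $d$ is flat.
It then follows from~\eqref{eq flat} that $\gamma_d\ge0$ on $\cP\cap\Z^n$.
Moreover,
\begin{equation}\label{eq local}
T(d+v)=3T[d,v,v]+T(v)\qquad\text{for all $v$,}
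\end{equation}
so $T[d,y,y]\ge0$ whenever $d+\epsilon y\in\cC$ for all small $\epsilon>0$.

\begin{claim}\label{cl walk}
If we find a short flat vector $v\in\Z^n$, then the proposition holds.
\end{claim}

\begin{cpf}
Let $x$ be a solution.
There is $w\in\{v,-v\}$ with $\gamma_w(x)\le0$ and $w\notin\cC$.
Indeed, if $\gamma_v(x)\neq0$, the direction of decrease is not in $\cC$ because $f$ is bounded below; if $\gamma_v(x)=0$, we use that $\cC$ is pointed.
The last point $x'$ of the sequence $x,x+w,x+2w,\dots$ that lies in $\cP$ is a solution, by~\eqref{eq flat}.
It satisfies $b_i-|a_i^{\mathsf T}v|<a_i^{\mathsf T}x'\le b_i$ for some $i$.
\end{cpf}

\begin{claim}\label{cl kernel}
Let $\cD$ consist of one or two short critical vectors in the relative interior of the same face of $\cC$.
Let $U$ be the rational hull of $\cD$, let $d\in\cD$, and let $W$ be the kernel of the restriction of $T[d,\cdot,\cdot]$ to $U$.
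This restriction is positive semidefinite, and $\cD\subseteq W$.
If $\dim W\ge2$, then we can find a short flat integer vector.
\end{claim}

\begin{cpf}
The face is rational, so its span contains $U$.
Hence all points of $U$ near a vector of $\cD$ lie in $\cC$, and the restriction is positive semidefinite.
Each $d'\in\cD$ satisfies $T[d,d',d']=0$, so it lies in $W$.
We also have $\dim U\le5$.
If $\cD=\{d\}$, this is~\eqref{eq rank}.
If $\cD=\{d,d'\}$, we apply~\eqref{eq rank} to $d+sd'$ with $s>0$ transcendental, which is a zero of $T$ with rational hull $U$.

For $w\in W$, $y\in U$, $s\in\R$, and $\epsilon$ small of either sign, \eqref{eq local} gives
\[
0\le T(d+\epsilon w+\epsilon^2sy)=\epsilon^3T(w)+3\epsilon^4\bigl(s^2T[d,y,y]+sT[w,w,y]\bigr)+O(\epsilon^5).
\]
Therefore $T(w)=0$, and, since $s$ is arbitrary,
\begin{equation}\label{eq singular}
T[w,w,y]=0\qquad\text{for all $w\in W$ and $y\in U$.}
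\end{equation}

Assume $k:=\dim W\ge2$.
We regard $W$ and $U$ as spaces over $\Qb$, and consider the conjugates $W^\sigma\subseteq U$, for $\sigma\in\Gal(\Qb/\Q)$.
Since $T$ and $U$ are rational, \eqref{eq singular} holds for each $W^\sigma$.
Thus $T[d,\cdot,\cdot]$ vanishes on $W^\sigma$.
This form is nondegenerate on $U/W$, so
\begin{equation}\label{eq isotropic}
k-\dim(W\cap W^\sigma)\le\tfrac12\dim(U/W)\le\tfrac32 .
\end{equation}
Hence any two distinct conjugates meet in dimension $k-1$.
By elementary linear algebra, a family of $k$-dimensional spaces with this property either shares a space of dimension $k-1$, or lies in a space of dimension at most $k+1$.
The sum of the conjugates is rational and contains $\cD$, so it is $U$.
In the second case we therefore have $\dim(U/W)\le1$, and~\eqref{eq isotropic} shows that all conjugates equal $W$.
In both cases, the intersection of the conjugates is a nonzero rational subspace.
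So $W$ contains a short nonzero integer vector $v$.

Let $x\in\cP\cap\Z^n$ and $d'\in\cD$.
By~\eqref{eq B}, the quadratic form of $B_x$ is nonnegative on a neighborhood of $d'$ in $W$, and it vanishes at $d'$.
Thus $B_x[d',v]=0$.
The rational linear form $B_x[\cdot,v]$ vanishes on $\cD$, hence on $U$, and so $B_x[v,v]=0$.
Taking $x=0,e_1,\dots,e_n$ shows that $v$ is flat.
\end{cpf}

If the relative interior of a face of $\cC$ contains two nonparallel critical vectors, then it contains two short ones, and Claims~\ref{cl walk} and~\ref{cl kernel} finish the proof.
We can therefore assume that each face has at most one critical direction in its relative interior.
Then the critical vectors span finitely many rays from the origin, each generated by a short vector.

\begin{claim}\label{cl tube}
The set $S:=\{x\in\cC: f(x)\le0,\ \gamma_d(x)\ge0\text{ for all critical }d\}$ is within bounded distance of the union of these rays and the origin.
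\end{claim}

\begin{cpf}
First, if points of $\cC$ with $f\le0$ tend to infinity and their directions converge to $d$, then $d$ is critical.
Indeed, the terms of degree three give $T(d)=0$.
Since $T\ge0$ on $\cC$, the terms of degree two give $M[d,d]\le0$, and equality holds by~\eqref{eq B} with $x=0$.

Suppose that $x^j\in S$ is a sequence whose distance from the union tends to infinity.
Passing to a subsequence, $x^j/\norm{x^j}$ converges to a critical vector $d$.
Write $x^j=y^j+t_jd$, where
\[
t_j:=\min\{a_i^{\mathsf T}x^j/a_i^{\mathsf T}d : a_i^{\mathsf T}d<0\}\ge0 .
\]
Then $y^j\in\cC$, $\norm{y^j}\to\infty$, and $t_j/\norm{x^j}\to1$, so that $\norm{y^j}=o(t_j)$.
We can assume that the same index $i$ always attains the minimum, so that $a_i^{\mathsf T}y^j=0$.
Since $f(y^j)=f(x^j)-t_j\gamma_d(x^j)\le0$, we can also assume that $y^j/\norm{y^j}$ converges to a critical vector $d'$.
It is not parallel to $d$, because $a_i^{\mathsf T}d'=0$.

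As $d$ and $d'$ are flat, $T$ vanishes on the cone that they generate.
By~\eqref{eq B}, $2M[d,d']=M[d+d',d+d']\ge0$.
Equality would give infinitely many critical rays, so $M[d,d']>0$.
Using $T[d,y^j,y^j]\ge0$ and $T(y^j)\ge0$, we obtain for large $j$
\[
f(x^j)=t_j\gamma_d(y^j)+f(y^j)\ge t_jM[d,d']\,\norm{y^j}-O(\norm{y^j}^2)>0,
\]
a contradiction.
\end{cpf}

The set $S$ contains every solution in $\cC$.
The property that $\rho$ bounds the distance in Claim~\ref{cl tube} is first-order, so we can compute a short integer $\rho$ with this property.
The integer points of $\cB_\rho$ lie on finitely many short hyperplanes.
So do those of $\ray(0,d)+\cB_\rho$ if the short critical vector $d$ has rank less than $n$, since a short nonzero integer vector is then orthogonal to $d$.

Finally, let $d$ have rank $n$, so that it is in the interior of $\cC$.
By Claims~\ref{cl walk} and~\ref{cl kernel} with $\cD=\{d\}$, we can assume that $T[d,\cdot,\cdot]$ is positive semidefinite with kernel $\R d$.
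By Kronecker's theorem, for every $y\in\R^n$, there are integer points arbitrarily close to points $y+td$ with $t$ arbitrarily large, and these lie in $\cC$.
Since $\gamma_d$ is nonnegative at these points and is invariant under translation by multiples of $d$, we get $\gamma_d(y)\ge0$.
Thus $d$ is nodal.
\end{proof}

\section{Proof of Proposition~\ref{prop example}}\label{sec example}

\begin{proof}[Proof of Proposition~\ref{prop example}]
For $x\in\Z^3$, let $N_i(x)$ be the norm of $x_0+x_1\theta_i+x_2\theta_i^2$, which is an integer cubic form.
The other two conjugates of $\theta_i$ are not real, so $N_i(x)\ge1$ whenever $x\ge0$ and $x\neq0$.
The fields $\Q(\theta_i)$ have discriminants $-44$, $-23$, $-31$, and $\theta_i$ is a fundamental unit (see the tables in~\cite[appendix~B]{Coh}).
The powers $\theta_i^k$ with $k\ge0$ have nonnegative coordinates, and a nonzero $x\ge0$ represents a number that is at least one.
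Hence, for nonzero $x\ge0$, we have $N_i(x)=1$ exactly when $x$ represents some $\theta_i^k$ with $k\ge0$, and then $x_2=s_i(k)$.

The second equation is therefore solvable if and only if there are nonnegative $x,y,z\in\Z^3$, each with coordinate sum at least one, such that
\[
x_2-y_2-z_2=m,\qquad N_1(x)+N_2(y)+N_3(z)-3\le0 .
\]
Eliminating $x_2$ leaves eight integer variables.
The same construction with two norm forms gives five variables for the first equation.
\end{proof}

\section{Proof of Proposition~\ref{prop node}}\label{sec node}

The proof has four stages.
The first determines the configuration of the conjugates of $d$ (Claims~\ref{cl degree} and~\ref{cl nine}).
The second turns polynomials of controlled growth into effective bounds (Claims~\ref{cl baker} and~\ref{cl balanced}).
The third and the fourth treat the cases of nine and of five conjugates.

Besides the computability of unit groups, we use two results from effective number theory.
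\begin{itemize}
\item \emph{Baker's inequality} (\cite[theorem~3.1]{Bak}, \cite[chapter~3]{EG}).
Given nonzero algebraic numbers $\alpha_1,\dots,\alpha_r\in\CC$, one can compute $C$ such that, for all integers $k_1,\dots,k_r$, the number $|\alpha_1^{k_1}\cdots\alpha_r^{k_r}-1|$ is either zero or at least $\max\{2,|k_1|,\dots,|k_r|\}^{-C}$.
\item \emph{Integer points in genus one} (\cite{BC}; see~\cite{Schm} for number fields).
Given an absolutely irreducible plane curve of geometric genus one over a number field $L$, one can compute a bound on the height of its points whose coordinates are algebraic integers of $L$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop node}]
We translate so that $p=0$, and we scale $d$ by a positive factor so that one of its entries is $\pm1$.
Let $x$ be an integer point as in the statement, and let $\lambda:=\norm x$.
An object is \emph{fixed} if it can be computed from $f$, $d$, and $\rho$, independently of $x$.
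All constants implied by $\ll$, $\asymp$, and $O(\cdot)$ are fixed.
Our goal is to show $\lambda\ll1$.
We may thus assume that $\lambda$ exceeds any fixed number, and we may distinguish a fixed finite number of cases.

The gradient of the convex quadratic $\gamma_d$ vanishes exactly on a line $\ell_0$ parallel to $d$, defined over $\Q(d)$.
Since $\gamma_d\ge0$, we have $\dist(x,\ell_0)^2\ll\gamma_d(x)$.
Write $x=y+td$ with $\norm y\le\rho$ and $t\ge0$, so that $t\asymp\lambda$.
By~\eqref{eq flat}, $t\gamma_d(x)=f(x)-f(y)\le-f(y)\ll1$.
Hence
\begin{equation}\label{eq near}
\dist(x,\ell_0)\ll\lambda^{-1/2}.
\end{equation}

\phead{Stage 1: the conjugates of $d$.}
Let $D:=[\Q(d):\Q]$, let $d_0=d,d_1,\dots,d_{D-1}\in\CC^n$ be the conjugates of $d$, and let $\ell_0,\dots,\ell_{D-1}$ be the corresponding conjugate complex lines.
The $d_i$ are pairwise nonparallel, and they span $\CC^n$ because $d$ has rank $n$.
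By conjugation, each $d_i$ is flat, the form $T[d_i,\cdot,\cdot]$ has kernel $\CC d_i$, and $\ell_i$ is the zero set of the gradient of $\gamma_{d_i}$.
Since $T[d,d_i,d_i]=0$, no $d_i$ with $i\ne0$ is real.
Thus $D$ is odd and $D\ge n$.

Choose real algebraic coordinates $(x_0,y)\in\R\times\R^{n-1}$ in which $d=(1,0)$.
Then $T=x_0Q(y)+F(y)$, where $Q$ is a positive definite quadratic form and $F$ is a cubic form.
Let $\cQ\subseteq\PP^{n-2}$ be the smooth complex quadric $Q=0$.
A singular point $(x_0,y)$ of the projective hypersurface $T=0$, other than $d$, satisfies
\[
y\ne0,\qquad Q(y)=F(y)=0,\qquad x_0\nabla Q(y)+\nabla F(y)=0 .
\]
It is determined by $y$, and $F|_\cQ$ has a singular zero at $y$.
In an affine chart for $y$, the function $T$ is the Lagrangian of $F$ under the constraint $Q=0$.
Its Hessian at each $d_i$ with $i\neq0$ is nonsingular, hence so is the Hessian of $F|_\cQ$ at the corresponding point.
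Therefore $F$ cuts out on $\cQ$ a divisor $\Delta$ with at least $D-1$ ordinary double points.

\begin{claim}\label{cl degree}
We have $n=5$ and $D\neq7$.
\end{claim}

\begin{cpf}
If $n=4$, then $\Delta$ is a divisor of degree six on a conic, so $D-1\le3$.
This is impossible, since $D$ is odd and at least four.

Suppose $D=7$.
The linear relations among the $d_i$ form a plane in $\CC^7$; let $g_i$ be the restriction of the $i$th coordinate to this plane.
The five vectors other than $d_i,d_j$ are dependent exactly when $g_i,g_j$ are.
The Galois group permutes the indices transitively and preserves linear dependence.
Hence no $g_i$ is zero, and the classes of proportional $g_i$ have equal size.
There are at least two classes and seven is prime, so the classes are singletons.
Thus any five of the $d_i$ are independent, and the seven points lie on a unique rational normal quartic curve in $\PP^4$~\cite[theorem~1.18]{Har}.

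The restriction of $T$ to this curve has degree twelve and seven multiple roots, so it is zero.
Expanding at $d$ gives $T[d,v,v]=0$ for every $v$ on the tangent line at $d$.
By uniqueness, the curve is invariant under complex conjugation, so we can choose $v$ real and not parallel to $d$.
This contradicts the fact that $d$ is nodal.
\end{cpf}

\begin{claim}\label{cl nine}
If $D\ne5$, then $D=9$, the $d_i$ are the only singular points of $T=0$, and $T=X_1X_2X_3+Y_1Y_2Y_3$ for linear forms $X_i,Y_j$ with algebraic coefficients.
\end{claim}

\begin{cpf}
Here $\Delta$ is a curve of bidegree $(3,3)$ on $\cQ\cong\PP^1\times\PP^1$ with at least eight nodes.
They are singular points of the union $\Delta'$ of the components of multiplicity one.
If $\Delta'$ has bidegree $(a,b)$ and $r$ components, then by the genus formula it has at most $(a-1)(b-1)+r-1\le r+3$ singular points.
So $r\ge5$, and since $a+b\le6$, at least four components are lines.

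As $\cQ$ has no real point, each line on $\cQ$ is disjoint from its complex conjugate, so the two belong to the same ruling.
Thus $\Delta'$ contains an even number of lines from each ruling, and hence at most two.
It follows that $\Delta=\Delta'$ consists of two lines from each ruling and a smooth plane section.
It then has exactly eight singular points, which proves the first two assertions.

The four lines can be grouped into two plane sections in two ways, say as $h_1h_2=0$ and as $h_3h_4=0$.
After scaling, $Q=h_1h_2+h_3h_4$, and $F=hh_1h_2+h'Q$ for some linear forms $h,h'$.
Therefore $T=(x_0+h'+h)h_1h_2+(x_0+h')h_3h_4$.
\end{cpf}

\phead{Stage 2: polynomials with unit values.}
Let $L\subseteq\CC$ be a Galois number field containing all the fixed algebraic numbers used below, and let $\sigma$ range over $\Gal(L/\Q)$.
Each $\sigma$ permutes the indices, through $\sigma(d_i)=d_{\sigma(i)}$.
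An element of $L$ depending on $x$ is a \emph{near unit} if it is a unit of $L$ times an element of a fixed finite subset of $L\setminus\{0\}$.
Products, inverses, and conjugates of near units are near units.
A nonzero element with a fixed denominator and norm $O(1)$ is a near unit, since there are finitely many principal ideals of bounded norm, and generators for them can be computed~\cite{Coh}.

\begin{claim}\label{cl baker}
Let $\alpha$ be a near unit with $|\sigma(\alpha)|\le\lambda^{O(1)}$ for all $\sigma$.
If $0<|\alpha-\beta|\ll\lambda^{-\delta}$ for a fixed algebraic $\beta\ne0$ and a fixed $\delta>0$, then $\lambda\ll1$.
\end{claim}

\begin{cpf}
The conjugates of the unit factor of $\alpha$ are at most $\lambda^{O(1)}$ in absolute value, and their product is $\pm1$.
Its exponents in a fixed system of fundamental units are therefore $O(\log\lambda)$.
Baker's inequality gives $(\log\lambda)^{-O(1)}\ll|\alpha/\beta-1|\ll\lambda^{-\delta}$.
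\end{cpf}

Let $G$ be a fixed polynomial on $\CC^5$ with coefficients in $L$.
Take affine coordinates $(t,y)\in\CC\times\CC^4$ in which $\ell_i=\{y=0\}$.
We say that $G$ has \emph{growth} $w_i$ along $\ell_i$ if each of its monomials, of degree $a$ in $t$ and $b$ in $y$, satisfies $a-b/2\le w_i$.
This does not depend on the coordinates, and it is only an upper bound.
We call $G$ \emph{balanced}, with growth vector $w=(w_0,\dots,w_{D-1})$, if it has growth $w_i$ along each $\ell_i$ and $\sum_iw_i=0$.

\begin{claim}\label{cl balanced}
Let $G_1,\dots,G_r$ be fixed balanced polynomials that do not vanish at $x$, with growth vectors $w^1,\dots,w^r$.
For fixed integers $k_j$, let $\Phi:=\prod_jG_j(x)^{k_j}$ and $w:=\sum_jk_jw^j$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Phi$ is a near unit, and $|\sigma(\Phi)|\asymp\lambda^{w_i}$ whenever $\sigma(i)=0$.
\item If $w=0$, then $\Phi$ lies in a fixed finite set.
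\item Suppose that $w\ne0$, $w_i=0$, and $\sigma(i)=0$. If $|\sigma(\Phi)-\beta|\ll\lambda^{-\delta}$ for a fixed algebraic $\beta$ and a fixed $\delta>0$, then $\lambda\ll1$.
\end{enumerate}
\end{claim}

\begin{cpf}
For (a), it suffices to consider $\Phi=G(x)$ for a single polynomial $G$.
Since $x$ is rational, $\sigma(G(x))=G^\sigma(x)$, where $G^\sigma$ has the conjugate coefficients.
If $\sigma(i)=0$, then $G^\sigma$ has growth $w_i$ along $\ell_0$, so~\eqref{eq near} gives $|\sigma(G(x))|\ll\lambda^{w_i}$.
Each index $i$ arises from equally many $\sigma$, so the norm of $G(x)$ is $O(1)$.
As $G(x)$ is nonzero and has a fixed denominator, it is a near unit and its norm is bounded away from zero.
Each of the upper bounds is therefore also a lower bound, up to a constant.

In (b), the unit factor of $\Phi$ is an algebraic integer of $L$ with bounded conjugates.
In (c), the case $\beta=0$ is settled by $|\sigma(\Phi)|\asymp1$.
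If $\sigma(\Phi)=\beta\neq0$, then all conjugates of $\Phi$ are fixed, and (a) gives $\lambda\ll1$ because $w\ne0$.
Otherwise, we apply Claim~\ref{cl baker}.
\end{cpf}

\phead{Stage 3: nine conjugates.}
Assume $D=9$, and write $T$ as in Claim~\ref{cl nine}.
For $i,j\in\{1,2,3\}$, the four forms other than $X_i,Y_j$ have a common nonzero root.
It is a singular point of $T=0$, so we can take it to be a conjugate of $d$, which we denote by $d_{ij}$.
The Hessian of $T$ at $d_{11}$ is a multiple of $X_1(d_{11})X_2X_3+Y_1(d_{11})Y_2Y_3$, and it has rank four.
Hence $X_1(d_{11})Y_1(d_{11})\ne0$, and $X_2,X_3,Y_2,Y_3$ are independent.
The same holds for all $(i,j)$.
Thus the $d_{ij}$ are the nine conjugates, and $X_iY_j$ vanishes at all of them except $d_{ij}$.

It follows that the quadratic forms vanishing at all nine conjugates form a space of dimension $15-9=6$.
This space contains the six forms $X_iX_{i'}$ and $Y_jY_{j'}$ with $i<i'$ and $j<j'$.
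They are independent, as one sees from their differentials at $d_{11}$ and $d_{22}$, so the quadratic part of $f$ is a combination of them.
Adding suitable constants to the $X_i$ and $Y_j$, we obtain affine functions $\tilde X_i,\tilde Y_j$ such that
\[
f-\tilde X_1\tilde X_2\tilde X_3-\tilde Y_1\tilde Y_2\tilde Y_3\quad\text{is affine.}
\]
Differentiating in the direction $d_{11}$, we find that $\gamma_{d_{11}}$ equals $X_1(d_{11})\tilde X_2\tilde X_3+Y_1(d_{11})\tilde Y_2\tilde Y_3$ plus a constant.
The line $\ell_{11}$ corresponding to $d_{11}$ is therefore $\{\tilde X_2=\tilde X_3=\tilde Y_2=\tilde Y_3=0\}$, and similarly for each $\ell_{ij}$.

So $\tilde X_1$ has growth $1$ along the three lines $\ell_{1j}$, and $-1/2$ along the other six.
It is balanced, and so is $\tilde Y_1$.
Their growth vectors agree at $\ell_{11}$ and differ at $\ell_{12}$.
Number the forms so that $d=d_{11}$.
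Then $|\tilde X_1(x)|\asymp|\tilde Y_1(x)|\asymp\lambda$, and
\[
\tilde X_1(x)/\tilde Y_1(x)=X_1(d)/Y_1(d)+O(\lambda^{-1}).
\]
Claim~\ref{cl balanced}(c) gives $\lambda\ll1$.

\phead{Stage 4: five conjugates.}
Assume $D=5$.
The Galois group acts on the indices as a transitive group of even order, and every such subgroup of $S_5$ contains a dihedral group of order ten.
We can thus label the conjugates by $\Z/5\Z$, with $d_0=d$, so that every map $i\mapsto\pm i+k$ is induced by some $\sigma$.

Let $z_0,\dots,z_4$ be the linear coordinates dual to the basis $d_0,\dots,d_4$.
Then
\[
\ell_i=\{z_j=\beta_{ij}\text{ for all }j\ne i\}
\]
for fixed algebraic numbers $\beta_{ij}$.
We have $\sigma(\beta_{ij})=\beta_{\sigma(i)\sigma(j)}$ and $\sigma(z_i(x))=z_{\sigma(i)}(x)$.
The number $z_0(x)$ is real and positive, and~\eqref{eq near} gives
\begin{equation}\label{eq coords}
z_0(x)=s^{-2},\qquad z_j(x)=\beta_{0j}+su_j\quad(j\ne0),\qquad\text{with }s\asymp\lambda^{-1/2}\text{ and }|u_j|\ll1 .
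\end{equation}
In particular, if some $z_i(x)$ lies in a fixed finite set, then so does its conjugate $z_0(x)$, and $\lambda\ll1$.

\begin{claim}\label{cl curve}
Let $a\neq b$, and let $E(z_a,z_b)$ be a fixed nonzero polynomial of degree at most two in each variable.
If $E$ vanishes at $x$, then $\lambda\ll1$.
\end{claim}

\begin{cpf}
We can assume that $E$ is absolutely irreducible and involves both variables.
The curve $E=0$ has genus at most one.
The numbers $z_a(x),z_b(x)\in L$ have a fixed denominator, so in genus one they lie in a fixed finite set, and we are done.

In genus zero, take a birational parametrization $z_a=\phi(t)$, $z_b=\psi(t)$.
The rational functions $\phi,\psi$ have degree one or two.
Discarding finitely many points of the curve, $x$ corresponds to a nonzero value $t\in L$.
If $\phi$ and $\psi$ together have a single pole, we can take them to be polynomials.
For $\sigma$ with $\sigma(a)=0$, the number $\psi^\sigma(\sigma(t))=z_{\sigma(b)}(x)$ is bounded.
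Hence so are $\sigma(t)$ and $z_0(x)=\phi^\sigma(\sigma(t))$.

Otherwise, we place two of the poles at $0$ and $\infty$.
Then the parameter and its inverse are integral over $\Qb[\phi,\psi]$.
So $t$ and $1/t$ have a fixed denominator, and $t$ is a near unit with conjugates at most $\lambda^{O(1)}$.
Choose $\sigma$ with $\sigma(a)\neq0$ and $\sigma(b)\ne0$.
Since $z_{\sigma(a)}(x)$ and $z_{\sigma(b)}(x)$ are bounded, integrality gives $|\sigma(t)|\asymp1$.
By~\eqref{eq coords}, the numerator of $\phi^\sigma-\beta_{0\sigma(a)}$ is $O(\lambda^{-1/2})$ at $\sigma(t)$.
Hence $\sigma(t)$ is within $O(\lambda^{-1/4})$ of a nonzero root of this numerator.
Either it equals the root, which fixes $z_{\sigma(a)}(x)$, or Claim~\ref{cl baker} applies.
\end{cpf}

\begin{claim}\label{cl two}
Let $G$ be a fixed nonzero polynomial in at most two of the $z_j$, of degree at most one in each.
Suppose that $G$ is balanced with $w\neq0$, and that $w_i=0$ for some $i$ such that $z_i$ does not occur in $G$.
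Then $\lambda\ll1$.
\end{claim}

\begin{cpf}
By Claim~\ref{cl curve}, we can assume $G(x)\ne0$.
If $\sigma(i)=0$, then $z_0$ does not occur in $G^\sigma$.
By~\eqref{eq coords}, $\sigma(G(x))$ is within $O(s)$ of a fixed algebraic number, and Claim~\ref{cl balanced}(c) applies.
\end{cpf}

If $\beta_{aj}=\beta_{bj}$ for distinct indices $a,b,j$, then $z_j-\beta_{aj}$ has growth $1$ along $\ell_j$, growth $-1/2$ along $\ell_a$ and $\ell_b$, and growth $0$ along the other two lines.
By Claim~\ref{cl two}, we can therefore assume
\begin{equation}\label{eq distinct}
\beta_{aj}\ne\beta_{bj}\qquad\text{for all distinct $a,b,j$.}
\end{equation}

We now construct eight balanced polynomials.
Let $I$ be the set of pairs $(a,c)$ in $\Z/5\Z$ with $c\ne0$ and $a\in\{2c,-c\}$.
For $(a,c)\in I$, we choose a nonzero polynomial $H_{a,c}$ in $z_0,z_a,z_c$, of degree at most one in each, with
\[
\text{growth $0$ along $\ell_a$,}\qquad\text{growth $\tfrac12$ along $\ell_0,\ell_c$,}\qquad\text{growth $-\tfrac12$ along the other two lines.}
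\]
To see that it exists, write $\partial_j$ for the derivative in $z_j$.
The first requirement says that $\partial_aH_{a,c}$ vanishes to second order on $\ell_a$, which amounts to three linear conditions.
The second says that $\partial_0H_{a,c}$ vanishes on $\ell_0$ and $\partial_cH_{a,c}$ on $\ell_c$, which gives two more.
The third says that $H_{a,c}$ vanishes on two lines on which it is constant.
These are seven homogeneous conditions on eight coefficients.

If $\kappa$ is the coefficient of $z_0z_az_c$, the first requirement gives
\begin{equation}\label{eq partial}
\partial_aH_{a,c}=\kappa\,(z_0-\beta_{a0})(z_c-\beta_{ac}).
\end{equation}
If $\kappa=0$, then $z_a$ does not occur in $H_{a,c}$, and Claim~\ref{cl two} applies.
So we can assume $\kappa=1$ for all eight polynomials.

\begin{claim}\label{cl nonzero}
If some $H_{a,c}$ vanishes at $x$, then $\lambda\ll1$.
\end{claim}

\begin{cpf}
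Let $H:=H_{a,c}$.
If $H$ is reducible, then a factor in at most two variables vanishes at $x$, and Claim~\ref{cl curve} applies.
Assume that $H$ is absolutely irreducible.
By the definition of $I$, the indices $0,a,c$ can be ordered as an arithmetic progression $a,b,a'$.
Choose $\sigma$ inducing the reflection that fixes $b$ and exchanges $a$ and $a'$.
Then $H^\sigma$ is an irreducible polynomial in the same three variables, and it also vanishes at $x$.
By~\eqref{eq partial},
\[
\partial_a\partial_{a'}H=z_b-\beta_{ab},\qquad \partial_a\partial_{a'}H^\sigma=z_b-\beta_{a'b}.
\]
By~\eqref{eq distinct}, $H$ and $H^\sigma$ are not proportional.
Their resultant in $z_b$ is thus a nonzero polynomial in $z_a,z_{a'}$, of degree at most two in each, and we apply Claim~\ref{cl curve} to it.
\end{cpf}

From now on, no $H_{a,c}$ vanishes at $x$.
Substituting~\eqref{eq coords} and using~\eqref{eq partial}, we obtain
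\begin{equation}\label{eq leading}
sH_{a,c}(x)=\Lambda_{a,c}(u)+O(s),\qquad\text{where}\quad\Lambda_{a,c}(u):=(\beta_{0c}-\beta_{ac})\,u_a+q_{a,c}\,u_c
\end{equation}
for a fixed number $q_{a,c}$.
The coefficient of $u_a$ is nonzero by~\eqref{eq distinct}.
By Claim~\ref{cl balanced}(a), $|\Lambda_{a,c}(u)|\asymp1$.
Thus $u=(u_1,\dots,u_4)$ lies in a fixed compact semialgebraic set $\mathcal K\subseteq\CC^4$ on which no $\Lambda_{a,c}$ vanishes.

Let $e_0,\dots,e_4$ now denote the unit vectors in the space of growth vectors.
Twice the growth vector of $H_{a,c}$ is
\begin{equation}\label{eq growth}
(2e_c+e_a)+(e_0-e_1-e_2-e_3-e_4).
\end{equation}
The quotient $H_{-c,c}(x)/H_{c,-c}(x)$ therefore has $w=(e_c-e_{-c})/2$, and by~\eqref{eq leading} it equals $\Psi_c(u)+O(s)$, where
\[
\Psi_c:=\Lambda_{-c,c}/\Lambda_{c,-c}.
\]
By Claim~\ref{cl balanced}(c), it suffices to show that some $\Psi_c(u)$ is within $O(s^\delta)$ of a fixed finite set of algebraic numbers, for a fixed $\delta>0$.
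This is clear if some $\Psi_c$ is constant.
So we assume that, for each $c$, the linear forms $\Lambda_{-c,c}$ and $\Lambda_{c,-c}$ in $u_c,u_{-c}$ are independent.

Define $\pi\colon\Z^I\to\Z^4$ by $\pi(k):=\sum_{(a,c)\in I}k_{a,c}(2e_c+e_a)$, and let $N$ be a basis of its kernel.
Write $H^k$ and $\Lambda^k$ for the corresponding products of powers.
Each $k\in N$ has coordinate sum zero, so by~\eqref{eq growth} the product $H^k(x)$ has $w=0$.
By Claim~\ref{cl balanced}(b), we can assume that $H^k(x)$ equals a fixed number $r_k\neq0$.
Then~\eqref{eq leading} gives
\begin{equation}\label{eq approx}
\Lambda^k(u)=r_k+O(s)\qquad\text{for all $k\in N$.}
\end{equation}
Let $\Gamma$ be the variety of points of $\CC^4$ at which no $\Lambda_{a,c}$ vanishes and $\Lambda^k=r_k$ for all $k\in N$.
The last claim shows that these equations leave no freedom for $\Psi_1$.

\begin{claim}\label{cl rigid}
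The function $\Psi_1$ takes finitely many values on $\Gamma$.
\end{claim}

\begin{cpf}
Otherwise, $\Psi_1$ is nonconstant on an irreducible component of $\Gamma$.
The function field of this component then has a discrete valuation $\nu$, trivial on $\CC$, with $\nu(\Psi_1)\ne0$.
The linear map $k\mapsto\nu(\Lambda^k)$ vanishes on the kernel of $\pi$.
Hence there are real numbers $n_j$ such that
\[
\nu(\Lambda_{a,c})=2n_c+n_a\qquad\text{for all $(a,c)\in I$.}
\]
We show that all $n_j$ are equal, which contradicts $\nu(\Psi_1)\neq0$.

For the rest of this argument, we rename the nonzero residue $2^i$ modulo five as $i\in\Z/4\Z$.
Then $I$ consists of the pairs with $a\in\{c+1,c+2\}$, and it is invariant under shifts of the indices.
Let $m_i\in\R\cup\{\infty\}$ be the valuation of the coordinate function $u_i$, and let $\mu_i:=\min\{m_i,m_{i+2}\}$.
The independence assumed above gives
\begin{equation}\label{eq val1}
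\mu_i=\min\{2n_i+n_{i+2},\ 2n_{i+2}+n_i\}.
\end{equation}
Since $u_a$ has a nonzero coefficient in $\Lambda_{a,c}$, for all $(a,c)\in I$ we have
\begin{equation}\label{eq val2}
2n_c+n_a\ge\min\{m_a,m_c\},\qquad\text{and}\qquad 2n_c+n_a=m_a\ \text{ if }m_a<m_c .
\end{equation}

Suppose first that $\mu_0\ne\mu_1$.
After a shift, $m_0=\mu_0<\mu_1$, and~\eqref{eq val2} for $(a,c)=(0,3)$ gives $2n_3+n_0=\mu_0$.

If $m_2>m_0$, then the pair $(0,2)$ gives $2n_2+n_0=\mu_0$.
So $n_3=n_2$, and $n_2\le n_0$ by~\eqref{eq val1}.
Hence $2n_2+n_3\le\mu_0<\min\{m_2,m_3\}$, which contradicts~\eqref{eq val2} for the pair $(3,2)$.

If $m_2=m_0$, then the pair $(2,1)$ gives $2n_1+n_2=\mu_0$.
The situation is now symmetric under a shift by two, so we can assume $n_0\le n_2$, and then $\mu_0=2n_0+n_2$.
We obtain $n_1=n_0$ and $n_3=(n_0+n_2)/2\le n_2$.
Thus $\mu_1\le2n_1+n_3\le\mu_0$, again a contradiction.

Therefore $\mu_0=\mu_1=:\mu$, and $2n_c+n_a\ge\mu$ for all $(a,c)\in I$.
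After a shift, $n_0\le n_2$, so that $\mu=2n_0+n_2$, and the pair $(1,0)$ gives $n_1\ge n_2$.
If $n_1\le n_3$, then $2n_1+n_3=\mu=2n_0+n_2$ and $n_0\le n_2\le n_1\le n_3$, so all four numbers are equal.
If $n_3\le n_1$, then $\mu=2n_3+n_1$, and the pair $(0,3)$ gives $n_0\ge n_1$.
Hence $n_0=n_1=n_2=\mu/3$, and also $n_3=\mu/3$.
\end{cpf}

The variety $\Gamma$ is defined over $\Qb$, so the finite set $\Psi_1(\Gamma)$ consists of algebraic numbers, and it can be computed by elimination.
Consider the two continuous semialgebraic functions on $\mathcal K$ given by
\[
A:=\prod_{\beta\in\Psi_1(\Gamma)}|\Psi_1-\beta|,\qquad A':=\sum_{k\in N}|\Lambda^k-r_k| .
\]
The function $A$ vanishes wherever $A'$ does.
By the \L ojasiewicz inequality~\cite[corollary~2.6.7]{BCR}, there are positive integers $J,C$ with $A^J\le CA'$ on $\mathcal K$.
We can find such a pair by testing candidates with quantifier elimination.
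By~\eqref{eq approx}, $A(u)^J\ll s$.
If $\Gamma$ is empty, then $A=1$, and $\lambda\ll1$.
Otherwise, $\Psi_1(u)$ is within $O(s^\delta)$ of an element of $\Psi_1(\Gamma)$, for a fixed $\delta>0$.
As observed above, Claim~\ref{cl balanced}(c) then gives $\lambda\ll1$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AZ} A.~A. Ahmadi and J.~Zhang. Complexity aspects of local minima and related notions. \emph{Advances in Mathematics}, 397, 2022.

\bibitem{ADH} C.~Ari, A.~Del~Pia, and R.~Hildebrand. Cubic integer programming: unboundedness and the size of optimal solutions. arXiv:2612.15838, 2026.

\bibitem{Bak} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{BC} A.~Baker and J.~Coates. Integer points on curves of genus 1. \emph{Proceedings of the Cambridge Philosophical Society}, 67:595--602, 1970.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

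\bibitem{Bilu} Yu.~Bilu. Effective analysis of integral points on algebraic curves. \emph{Israel Journal of Mathematics}, 90:235--252, 1995.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Coh} H.~Cohen. \emph{A Course in Computational Algebraic Number Theory}. Springer, 1993.

\bibitem{DHKW} J.~A. De~Loera, R.~Hemmecke, M.~K\"oppe, and R.~Weismantel. Integer polynomial optimization in fixed dimension. \emph{Mathematics of Operations Research}, 31:147--153, 2006.

\bibitem{dP} A.~Del~Pia. A geometric characterization of unbounded integer cubic optimization problems via thin rays. arXiv preprint, November 2025; version of September 21, 2026.

\bibitem{DDM} A.~Del~Pia, S.~S. Dey, and M.~Molinaro. Mixed-integer quadratic programming is in NP. \emph{Mathematical Programming}, 162:225--240, 2017.

\bibitem{DHWZ} A.~Del~Pia, R.~Hildebrand, R.~Weismantel, and K.~Zemmer. Minimizing cubic and homogeneous polynomials over integers in the plane. \emph{Mathematics of Operations Research}, 41:511--530, 2016.

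\bibitem{EG} J.-H. Evertse and K.~Gy\H{o}ry. \emph{Unit Equations in Diophantine Number Theory}. Cambridge University Press, 2015.

\bibitem{FW} H.~Finkelnberg and J.~Werner. Small resolutions of nodal cubic threefolds. \emph{Indagationes Mathematicae}, 51:185--198, 1989.

\bibitem{Har} J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\bibitem{Lev} A.~Levin. Linear forms in logarithms and integral points on higher-dimensional varieties. \emph{Algebra \& Number Theory}, 8:647--687, 2014.

\bibitem{Lok} D.~Lokshtanov. Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310, 2015.

\bibitem{Schm} W.~M. Schmidt. Integer points on curves of genus 1. \emph{Compositio Mathematica}, 81:33--59, 1992.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Wei} L.~Wei. Cubic optimization over three nonnegative integers is NP-hard. arXiv:2611.07269, 2026.

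\end{thebibliography}

\end{document}
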